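# A MULTISCALE INERTIAL ALGORITHM FOR MULTIVALUED NONEXPANSIVE FIXED POINT AND MONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

We construct an explicit Halpern-type algorithm with one inertial term for each length scale. For a closed-valued nonexpansive self-mapping of a bounded closed convex set in a Hilbert space, it selects one point per step, converges strongly to a fixed point, and has residual $O(1/n)$. It needs no endpoint condition, no demiclosedness, and no compactness or convexity of the values. A monotone bifunction can be included through its resolvent. The proof uses only boundedness and Nadler's inequality between consecutive selections. With $O(\log n)$ inertial terms at step $n$, the iterates have finite $q$-variation for every $q>2$. In dimension at least two, no deterministic rule that sees only such selections and drives the residual to zero can guarantee this for $q=2$. In infinite dimensions and without an endpoint condition, no deterministic algorithm based on evaluations of the mapping converges for all quasi-nonexpansive mappings, or for all common solution problems.

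**Keywords:** multivalued nonexpansive mapping, equilibrium problem, endpoint condition, inertial term, strong convergence, variation.

**MSC2020:** 47H04, 47H09, 47J25, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $CB(C)$ consists of the nonempty closed bounded subsets of $C$. A bifunction $f:C\times C\to\mathbb R$ and a mapping $T:C\to CB(H)$ determine the sets

$$EP(f,C)=\{p\in C: f(p,z)\ge0,\ \forall z\in C\},\qquad F(T)=\{p\in C:p\in Tp\}.$$

A standard way to approach $F(T)$ in norm is the iteration of Halpern [8]:

$$x_{n+1}=\delta_nu+(1-\delta_n)y_n,\qquad y_n\in Tx_n.\tag{1}$$

For a single-valued nonexpansive mapping with a fixed point, suitable weights give both strong convergence and a residual of order $1/n$, see [11, 19]. Park and Ryu [16] showed that this order is optimal.

The multivalued case is different. Pietramala [17] showed that even the implicit counterpart of (1) need not converge. Convergence theorems therefore usually assume that $I-T$ is demiclosed at zero and that $T$ satisfies the *endpoint condition*

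$$Tp=\{p\},\qquad\forall p\in F(T).\tag{2}$$

Building on Jolaoso and Aphane [9], Wang, Yao and Yin [22] work under both assumptions. They combine a viscosity step with two inertial terms, whose coefficients are controlled by the length of the last displacement. Their aim is a common solution of a pseudomonotone equilibrium problem and of countably many demicontractive fixed point problems.

Condition (2) makes $T$ single-valued exactly where it matters, and it fails even for a constant mapping whose value has two points. Shahzad and Zegeye [20] replaced it by nonexpansiveness of the best approximation mapping $x\mapsto P_{Tx}x$, which is another strong restriction. Bauschke, Chen and Wang [1] weakened demiclosedness for single-valued mappings by a projection method. The classical existence theorems of Markin [14] and Lim [12] require compact values; see the survey [7].

We ask how to compute a fixed point without any of these assumptions. Nonexpansiveness allows one to select, as Nadler [15] did, points $y_n\in Tx_n$ such that

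$$\|y_n-y_{n-1}\|\le\|x_n-x_{n-1}\|+\eta_n,\tag{3}$$

with errors $\eta_n>0$ as small as desired. This relates only consecutive steps, and it gives no comparison with a solution. We show that it is enough, provided that $\{y_n\}$ is bounded and inertial terms at all length scales are added to (1). The results are as follows.

- Every bounded sequence of responses satisfying (3), with $\sum n\eta_n<\infty$, is forced to converge strongly, with residual $O(1/n)$ (Theorem 3.1).
- This applies to nonexpansive mappings with bounded range, also when coupled with a monotone bifunction (Theorem 3.2). It gives common solutions for countable nonexpansive families if one common solution is an endpoint (Corollary 3.1).
- Among deterministic rules that see only the selected points, our variation exponent is sharp. Halpern schemes whose inertial terms have bounded lag cannot guarantee convergence (Theorem 3.3).
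- In infinite dimensions, (2) cannot simply be deleted from the setting of [22], whatever deterministic algorithm based on evaluations of $T$ is used (Theorem 3.4).

Several ideas are borrowed. Potential arguments for (1) that use only consecutive iterates appear in [6, 11]. Perturbation by small bumps on shrinking scales comes from the smooth variational principles [3, 5]. Here the bumps move with the iteration, and we count their moves as in Doob's upcrossing argument. The threshold $q>2$ is that of Lépingle's martingale inequality [10]. Lemma 3.3 adapts Besicovitch's strategy in the lion and man game [13].

## 2. Preliminaries

We write $\mathcal H$ for the Hausdorff metric and $\rightharpoonup$ for weak convergence. A mapping $T:C\to CB(H)$ is

(i) *nonexpansive* if $\mathcal H(Tx,Ty)\le\|x-y\|$ for all $x,y\in C$;

(ii) *quasi-nonexpansive* if $F(T)\neq\emptyset$ and this inequality holds whenever $y\in F(T)$.

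Quasi-nonexpansive mappings are demicontractive. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$ imply $x\in F(T)$.

For $q\ge1$, the *$q$-variation* of a sequence or path $a$ is

$$\operatorname{var}_q(a)=\sup_{m_0<\dots<m_r}\ \sum_{k=1}^r\|a_{m_k}-a_{m_{k-1}}\|^q.$$

Its $q$-th root is a seminorm which does not exceed $\operatorname{var}_1$.

We use the following conditions on $f$:

(A1) $f(x,x)=0$ for $x\in C$;

(A2) $f(x,y)+f(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{s\downarrow0}f(x+s(z-x),y)\le f(x,y)$ for $x,y,z\in C$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

**Lemma 2.1** ([2, 4]). *Under (A1)–(A4), for each $x\in H$ there is exactly one point $Jx\in C$ with*

$$f(Jx,z)+\langle Jx-x,z-Jx\rangle\ge0,\qquad\forall z\in C.$$

*The resolvent $J$ is nonexpansive, and its fixed point set is $EP(f,C)$. If $f=0$, then $J=P_C$.*

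**Lemma 2.2.** *For $\rho>0$, define $b_\rho(h)=\int_{\|h\|}^\infty r(1-r/\rho)_+\,dr$ on $H$. Then $0\le b_\rho\le b_\rho(0)=\rho^2/6$, and $b_\rho(h)=0$ for $\|h\|\ge\rho$. The gradient*

$$\nabla b_\rho(h)=-(1-\|h\|/\rho)_+\,h$$

*is $1$-Lipschitz and has norm at most $\rho/4$.*

*Proof.* Only the Lipschitz bound needs comment. The gradient is continuous and vanishes for $\|h\|\ge\rho$. For $\|h\|<\rho$, the derivative of $-\nabla b_\rho$ multiplies $h$ by $1-2\|h\|/\rho$ and vectors orthogonal to $h$ by $1-\|h\|/\rho$. Both numbers lie in $[-1,1]$. Integration along segments gives the bound. □

The next lemma is needed only for the lower bound on the variation.

**Lemma 2.3.** *For every $A>0$ there is an integer $k$ with the following property. For $\omega\in\{-1,1\}^k$, let $\xi_1,\dots,\xi_k\in\mathbb R^2$ be unit vectors, where $\xi_i$ depends only on $\omega_1,\dots,\omega_{i-1}$. Put $M_i=k^{-1/2}\sum_{l\le i}\omega_l\xi_l$ for $0\le i\le k$. Then some $\omega$ satisfies $\max_i\|M_i\|<2$ and $\operatorname{var}_2(M)>A$.*

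*Proof.* Suppose that there is a counterexample for each $k$, and choose $\omega$ uniformly at random. Then $M_i$ and $\|M_i\|^2-i/k$ are martingales. For a unit vector $\xi$, the mean of the two numbers $\|S\pm\xi\|^4$ is at most $\|S\|^4+6\|S\|^2+1$. Induction therefore gives

$$\mathbb E\|M_j-M_i\|^4\le3\big((j-i)/k\big)^2.$$

By Kolmogorov's tightness criterion [18, Chapter XIII], a subsequence of the polygonal interpolations on $[0,1]$ converges in law to a continuous process $W$. The fourth moment bound gives uniform integrability, so $W_t$ and $\|W_t\|^2-t$ are martingales. Hence the brackets of the two coordinates of $W$ add up to $t$.

Each coordinate is a Brownian motion run at its bracket, by the Dambis–Dubins–Schwarz theorem [18, Chapter V]. Almost surely, Brownian motion has infinite $2$-variation on every nondegenerate interval; this is Lévy's theorem, see [21]. Thus $\operatorname{var}_2(W)=\infty$ almost surely. Doob's inequality gives $\mathbb P(\max_t\|W_t\|\ge2)\le1/4$.

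The paths with maximum norm less than $2$ and $\operatorname{var}_2>A$ form an open subset of $C([0,1],\mathbb R^2)$. It has positive probability for $W$, and hence for some polygonal interpolation. By convexity, the $2$-variation of a polygonal path equals that of its sequence of vertices. This is a contradiction. □

## 3. Main results

We first describe the algorithm without reference to any mapping. It submits points $x_n$ and receives responses $y_n$, which may depend on the whole past.

**Assumption 3.1.** The responses satisfy:

(B1) $\{y_n\}$ is bounded;

(B2) inequality (3) holds for $n\ge2$, where $\eta_n\ge0$ and $\sum_{n\ge2}(n+1)\eta_n<\infty$.

The algorithm stores some earlier responses $z_j$, called *markers*.

**Algorithm 3.1.**

**Initialization.** Fix $u\in H$, $\rho>0$ and integers $1\le n_1<n_2<\cdots$. Put

$$\rho_j=2^{-j}\rho,\qquad\varepsilon_j=\frac1{j(j+1)},\qquad x_1=u,\qquad n=1.$$

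**Step 1.** Submit $x_n$ and receive $y_n$.

**Step 2.** For every $j$ with $n_j<n$, compute

$$\alpha_{n,j}=\varepsilon_j\max\Big\{0,\,1-\frac{\|y_n-z_j\|}{\rho_j}\Big\}.$$

**Step 3.** Compute

$$x_{n+1}=\frac2{n+2}\,u+\frac n{n+2}\,y_n+\frac1{n+2}\sum_{j:\,n_j<n}\alpha_{n,j}(y_n-z_j).\tag{4}$$

**Step 4.** *Renew* the marker $z_j$, that is, set $z_j:=y_n$, if $n_j=n$, or if $n_j<n$ and $\alpha_{n,j}=0$.

**Step 5.** Increase $n$ by one and return to Step 1.

With $n_j=4^j$, step $n$ has at most $\log_4n$ inertial terms. Our estimates involve the number

$$D=\max\Big\{\rho,\ \sup_n\|y_n-u\|,\ \sum_{n\ge2}(n+1)\eta_n\Big\},$$

which the algorithm does not need to know.

Let $z_{n,j}$ be the value of $z_j$ at the end of step $n$. For $n\ge0$, define

$$V_n(y)=\|y-u\|^2+\sum_{j:\,n_j\le n}\varepsilon_j\,b_{\rho_j}(y-z_{n,j}).$$

For $n\ge1$, put

$$G_n=\nabla V_n(y_n),\qquad\Gamma_n=\frac16\sum_{j\text{ renewed at step }n}\varepsilon_j\rho_j^2.$$

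The key fact is that a renewal raises the potential at the current point but leaves its gradient there unchanged.

**Lemma 3.1.** *Under Assumption 3.1, the following hold for $n\ge1$.*

(i) *The mapping $y\mapsto\nabla V_n(y)-2y$ is $1$-Lipschitz. In particular, $V_n$ is $1$-strongly convex.*

(ii) *$\nabla V_{n-1}(y_n)=G_n$ and $V_n(y_n)=V_{n-1}(y_n)+\Gamma_n$.*

(iii) *$x_{n+1}=y_n-G_n/(n+2)$.*

(iv) *$\|G_n\|\le\frac{17}8D$ and $V_n(y_n)\le\frac{25}{24}D^2$.*

*Proof.* Parts (i) and (iv) follow from Lemma 2.2, since $\sum_j\varepsilon_j=1$ and $\rho_j\le D/2$.

The functions $V_{n-1}$ and $V_n$ differ only in the renewed terms. Before renewal, such a term is either absent or centred at distance at least $\rho_j$ from $y_n$. Its value and gradient at $y_n$ are then zero. After renewal it is centred at $y_n$, where its value is $\varepsilon_j\rho_j^2/6$ and its gradient is again zero. This proves (ii).

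Finally, $\nabla V_{n-1}(y_n)=2(y_n-u)-\sum_j\alpha_{n,j}(y_n-z_{n-1,j})$, so (iii) is a restatement of (4). □

**Lemma 3.2.** *Let $K_j$ be the total number of renewals of $z_j$, and put $\sigma_n=(n+2)\|x_{n+1}-x_n\|$. Under Assumption 3.1,*

$$\sup_n\sigma_n\le5D\qquad\text{and}\qquad\sum_{j\ge1}K_j\,\varepsilon_j\rho_j^2\le75D^2.$$

*Proof.* Let $n\ge2$, $w_n=y_n-y_{n-1}$ and $e_n=(n+1)\eta_n$. By Lemma 3.1(ii), $G_n$ and $G_{n-1}$ are gradients of the same function $V_{n-1}$, at $y_n$ and $y_{n-1}$. Hence

$$G_n-G_{n-1}=2w_n+d_n,\qquad\|d_n\|\le\|w_n\|.$$

Lemma 3.1(iii) gives

$$(n+2)(x_{n+1}-x_n)=(nw_n-d_n)+\frac{G_{n-1}}{n+1}.\tag{5}$$

By (B2), we have $\|nw_n-d_n\|\le(n+1)\|w_n\|\le\sigma_{n-1}+e_n$. Square (5), and write $nw_n-d_n=(n+1)w_n-(w_n+d_n)$ in the mixed term. We obtain

$$\begin{aligned}\sigma_n^2&\le(\sigma_{n-1}+e_n)^2+2\langle G_{n-1},w_n\rangle+\frac{4\|w_n\|\|G_{n-1}\|}{n+1}+\frac{\|G_{n-1}\|^2}{(n+1)^2}\\&\le(\sigma_{n-1}+e_n)^2+2\langle G_{n-1},w_n\rangle+\|w_n\|^2+\frac{5\|G_{n-1}\|^2}{(n+1)^2}.\end{aligned}$$

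Strong convexity of $V_{n-1}$ and Lemma 3.1(ii) yield

$$2\langle G_{n-1},w_n\rangle+\|w_n\|^2\le2V_n(y_n)-2\Gamma_n-2V_{n-1}(y_{n-1}).$$

Since $5\|G_{n-1}\|^2\le23D^2$, it follows that

$$\sigma_n^2+2\Gamma_n\le(\sigma_{n-1}+e_n)^2+2V_n(y_n)-2V_{n-1}(y_{n-1})+\frac{23D^2}{(n+1)^2}.\tag{6}$$

At the first step, $\sigma_1=\|y_1-u\|$ and $V_1(y_1)=\sigma_1^2+\Gamma_1$. Thus $\sigma_1^2+2\Gamma_1\le2V_1(y_1)$. Add this to (6) for $n=2,\dots,N$, and put $S_N=\max_{n\le N}\sigma_n$. Using $\sum e_n\le D$ and $\sum_{n\ge2}(n+1)^{-2}\le\frac12$, we get

$$\sigma_N^2+2\sum_{n\le N}\Gamma_n\le2DS_N+\Big(1+\frac{25}{12}+\frac{23}2\Big)D^2\le2DS_N+15D^2.\tag{7}$$

Apply (7) at an index where $S_N$ is attained. This gives $S_N^2\le2DS_N+15D^2$, so $S_N\le5D$. Now (7) gives $2\sum_n\Gamma_n\le25D^2$, which is the second assertion. □

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 3.1 has the following properties.*

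(i) *The sequences $\{x_n\}$ and $\{y_n\}$ converge strongly to the same point.*

(ii) *$\|x_n-y_n\|\le8D/(n+2)$ for all $n\ge1$.*

(iii) *If $n_j\le4^j$ for all $j$, then for every $q>2$,*

$$\operatorname{var}_q(x)+\operatorname{var}_q(y)\le c_q\,D^q(D/\rho)^2,$$

*where $c_q$ depends only on $q$.*

*Proof.* By Lemmas 3.1 and 3.2,

$$(n+2)\|y_n-x_n\|\le\|G_n\|+\sigma_n\le8D.$$

This is (ii).

For $n\ge n_j$, Step 4 ensures that $\|y_n-z_{n,j}\|<\rho_j$. Consequently, if $n_j\le m<m'$ and $z_j$ is not renewed at steps $m+1,\dots,m'$, then

$$\|y_{m'}-y_m\|<2\rho_j.\tag{8}$$

By Lemma 3.2, each marker is renewed only finitely often. Hence $\{y_n\}$ is a Cauchy sequence, and (i) follows from (ii).

For (iii), let $m_0<\dots<m_r$ and $a_k=\|y_{m_k}-y_{m_{k-1}}\|\le2D$. By (8) and $D\ge\rho$, the number of $k$ with $a_k>2^{1-j}D$ is at most

$$n_j+K_j\le76\,j(j+1)4^j(D/\rho)^2.$$

Grouping the $a_k$ according to the intervals $(2^{1-j}D,\,2^{2-j}D]$, we find

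$$\sum_ka_k^q\le76\cdot4^qD^q(D/\rho)^2\sum_{j\ge1}j(j+1)2^{-(q-2)j}.$$

The series converges because $q>2$. Moreover, $\operatorname{var}_q(x-y)\le2^q\sum_n\|x_n-y_n\|^q$, so (ii) gives the bound for $\{x_n\}$. □

We now apply the algorithm to fixed point and equilibrium problems. In the next two statements, $\eta_n>0$ and $\sum(n+1)\eta_n<\infty$.

**Theorem 3.2.** *Let $f$ satisfy (A1)–(A4). Let $T:C\to CB(H)$ be nonexpansive with bounded range, which is automatic when $C$ is bounded. In Step 1, put $t_n=Jx_n$ and choose any $y_n\in Tt_n$ such that, for $n\ge2$,*

$$\|y_n-y_{n-1}\|\le\|t_n-t_{n-1}\|+\eta_n.\tag{9}$$

*Such a choice is always possible. Then $t_n\to p$ and $y_n\to w$ strongly, where*

$$w\in Tp,\qquad f(p,z)+\langle p-w,z-p\rangle\ge0,\quad\forall z\in C.\tag{10}$$

*Moreover,*

$$f(t_n,z)+\langle t_n-y_n,z-t_n\rangle\ge-\frac{8D}{n+2}\|z-t_n\|,\qquad\forall z\in C.\tag{11}$$

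*In particular, if $f=0$ and $T:C\to CB(C)$, then $t_n\to p\in F(T)$ and $d(t_n,Tt_n)\le8D/(n+2)$.*

*Proof.* The choice is possible because $d(y_{n-1},Tt_n)\le\mathcal H(Tt_{n-1},Tt_n)\le\|t_n-t_{n-1}\|$. Since $J$ is nonexpansive, (9) implies (3). By Theorem 3.1, $x_n$ and $y_n$ converge to some $w$, so $t_n\to p:=Jw$. Furthermore,

$$d(w,Tp)\le\|w-y_n\|+\|t_n-p\|\to0.$$

As $Tp$ is closed, $w\in Tp$. Lemma 2.1 now gives (10), and together with Theorem 3.1(ii) it gives (11).

In the last case, $J=P_C$ and $w,y_n\in C$. Hence $p=w$ and $\|t_n-y_n\|\le\|x_n-y_n\|$. □

Theorem 3.2 does not assume that a solution exists. To obtain *common* solutions, it suffices to impose (2) at a single point.

**Corollary 3.1.** *Let $f$ satisfy (A1)–(A4), and let $T_i:C\to CB(H)$, $i\ge1$, be nonexpansive. Suppose that some $v\in EP(f,C)$ satisfies $T_iv=\{v\}$ for all $i$.*

*Run Algorithm 3.1, with anchor $(u,u,\dots)$, in the Hilbert space of sequences $X=(x^i)$ with $\|X\|^2=\sum_i2^{-i}\|x^i\|^2<\infty$. Given $X_n$, put $t_n=J(\sum_i2^{-i}x_n^i)$. Choose $y_n^i\in T_it_n$ for $i\le n$, subject to (9) when $i<n$, and put $y_n^i=u$ for $i>n$. Then $\{t_n\}$ converges strongly to a point of $EP(f,C)\cap\bigcap_iF(T_i)$.*

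*Proof.* Let $\mathbf v=(v,v,\dots)$ and $L=\|u-v\|+\rho$. Suppose that $\|X_n-\mathbf v\|\le L$, as is true for $n=1$. Then $\|t_n-v\|\le L$, so $\|y_n^i-v\|\le L$ for all $i$. The sum in (4) has norm at most $\rho/8$, and therefore $\|X_{n+1}-\mathbf v\|\le L$. This proves (B1). Condition (B2) follows from

$$\|Y_n-Y_{n-1}\|\le\|X_n-X_{n-1}\|+\eta_n+2^{1-n/2}L.$$

As in Theorem 3.2, $t_n\to p=J\bar w$, where $\bar w=\sum_i2^{-i}w^i$ and $w^i\in T_ip$. From $\|w^i-v\|\le\|p-v\|$ we get $\|w^i-p\|^2\le2\langle p-w^i,p-v\rangle$. Hence

$$\sum_i2^{-i}\|w^i-p\|^2\le2\langle p-\bar w,p-v\rangle\le2f(p,v)\le-2f(v,p)\le0.$$

Thus $p=w^i\in T_ip$ for every $i$, and $p=Jp$. □

We next show that Theorem 3.1 is sharp in two respects. Let $B$ be the closed unit ball of $H$. A *rule* specifies $x_1$ and gives each $x_{n+1}$ as an arbitrary function of $y_1,\dots,y_n$. Responses are *admissible* if they lie in $B$ and satisfy (3) with $\eta_n=0$. A rule is *consistent* if $x_n-y_n\to0$ for all admissible responses. Algorithm 3.1 is consistent.

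**Lemma 3.3.** *Let a consistent rule and admissible responses $y_1,\dots,y_n$ be given, with $y_n\ne x_n$. Let $h\perp y_n-x_n$ and $\tau>0$ satisfy $\|y_n\|+\|h\|+\tau\le1$. Then the responses can be continued admissibly to an index $m>n$ with*

$$\|y_m-y_n-h\|<\tau,\qquad0<\|y_m-x_m\|<\tau.$$

*Proof.* Choose $h'$ with $\|h'-h\|<\tau/2$ and $\langle y_n-x_n,h'\rangle>0$. Put $a=y_n+h'$, and let $O\subset B$ be the open ball of radius $\tau/2$ about $a$. As long as $\|x_{k+1}-x_k\|\le\|a-y_k\|$, respond with

$$y_{k+1}=y_k+\|x_{k+1}-x_k\|\,\frac{h'}{\|h'\|}.$$

These responses lie on the segment $[y_n,a]$, and $\langle y_k-x_k,h'\rangle$ does not decrease. By consistency, this phase must end. At that moment $\|x_{k+1}-x_k\|>\|a-y_k\|$, so there is an admissible $y_{k+1}\in O\setminus\{x_{k+1}\}$.

From then on, keep the response in $O$ and different from the submitted point. If the submitted point does not move, repeat the response. If it moves, a whole neighbourhood of the previous response is available. By consistency, we reach an index $m$ with $\|y_m-x_m\|<\tau$. □

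**Theorem 3.3.** *Let $\dim H\ge2$, and let a consistent rule be given.*

(i) *There are admissible responses with $\operatorname{var}_2(x)=\operatorname{var}_2(y)=\infty$.*

(ii) *Suppose that, for some fixed $\ell$ and all $n>\ell$, the rule has the form*

$$x_{n+1}=(1-\delta_n)y_n+\sum_{j=1}^{\ell}\beta_{n,j}(y_n-y_{n-j}),\qquad\delta_n\ne0,$$

*where the coefficients may depend on the whole past. (This is (1) with anchor $0$ and $\ell$ inertial terms.) Then some admissible sequence of responses does not converge, even weakly.*

*Proof.* Fix a two-dimensional subspace $E\subset H$.

(i) Choose $y_1\ne x_1$ with $\|y_1\|\le1/4$. We continue in stages $s=1,2,\dots$, with $r_s=2^{-s}/8$. Stage $s$ starts from a response $y^*$ with nonzero residual and $\|y^*\|\le\frac14+4\sum_{l<s}r_l$.

Take $k$ from Lemma 2.3 with $A=(1+1/r_s)^2$. For each $\omega\in\{-1,1\}^k$, apply Lemma 3.3 successively $k$ times. In the $i$-th application, take a unit vector $\xi_i\in E$ orthogonal to the current residual, and use

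$$h=r_sk^{-1/2}\omega_i\xi_i,\qquad\tau=r_s/k.$$

Let each choice depend only on the signs already used. If $\|M_i\|\ge2$ occurs, abandon that branch and set its remaining vectors $\xi_l$ equal to a fixed unit vector of $E$. Until then, the size condition of Lemma 3.3 holds, because $\|y^*\|+4r_s\le1$.

Now follow the branch provided by Lemma 2.3, which is never abandoned. Call the indices returned by Lemma 3.3 *marked*. At the marked indices of this stage, the responses equal $y^*+r_sM_i$ plus an error of $1$-variation at most $r_s$. Together with $y^*$, they therefore have $\operatorname{var}_2^{1/2}\ge r_s\sqrt A-r_s=1$. The stage ends within $3r_s$ of $y^*$, so the construction continues.

Thus $\{y_n\}$ has infinite $2$-variation along the marked indices. The norms of the residuals at these indices have sum at most $\sum_sr_s<\infty$. Hence $\operatorname{var}_2(x)=\infty$ as well.

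(ii) Let $Q$ be the rotation by $\pi/2$ on $E$, extended by zero on $E^\perp$. Start with a response $a_1\in E$ of norm $1/4$. If a response $a_k\ne0$ is given $\ell+2$ times in a row, the residual becomes a nonzero multiple of $a_k$. Lemma 3.3, with $h=Qa_k/(k+3)$ and $\tau=2^{-k}/20$, then leads to a response

$$a_{k+1}=\Big(I+\frac Q{k+3}\Big)a_k+c_k,\qquad\|c_k\|<\frac{2^{-k}}{20}.$$

Put $\Pi_k=\prod_{l<k}(I+Q/(l+3))$. Then $\|\Pi_k^{-1}\|\le1$, $\|\Pi_k\|\le e^{1/6}<1.2$, and

$$a_k=\Pi_k\Big(a_1+\sum_{l<k}\Pi_{l+1}^{-1}c_l\Big).$$

So $0<\|a_k\|\le0.36$, which justifies each use of Lemma 3.3. The vector in parentheses converges to a limit with nonzero component in $E$. On $E$, the operator $\Pi_k$ is a factor at least $1$ times the rotation by $\sum_{l<k}\arctan\frac1{l+3}$. These angles tend to infinity, with increments tending to zero. Hence the $E$-component of $a_k$ diverges. □

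Finally, we show that two natural extensions of Theorem 3.2 are impossible, even with much more information. An *evaluation algorithm* chooses at step $n$ a query point $t_n$ and an estimate $o_n$. Both are arbitrary functions of the entire sets $Tt_1,\dots,Tt_{n-1}$. It may know $C$ and $f$ completely.

**Theorem 3.4.** *Let $H$ be infinite-dimensional, and let $K$ be its closed ball of radius $2$ about $0$.*

(i) *For every evaluation algorithm there is a quasi-nonexpansive $T:H\to CB(K)$, with $I-T$ demiclosed at zero, such that $\{o_n\}$ does not converge weakly to a point of $F(T)$.*

(ii) *In $\mathbb R\times H$, let $C=[0,1]\times K$ and $f((s,x),(s',x'))=s'-s$. For every evaluation algorithm there is a convex-valued $\frac12$-contraction $T:\mathbb R\times H\to CB(C)$, with $I-T$ demiclosed at zero, such that $EP(f,C)\cap F(T)$ is nonempty and $\{o_n\}$ does not converge weakly to a point of this set.*

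*Proof.* Fix a unit vector $e\in H$. Consider the functions

$$g(x)=\min\Big\{1,\ \sqrt{h_+^2+\|x-a_+\|^2},\ \sqrt{h_-^2+\|x-a_-\|^2}\Big\},$$

where $a_\pm\in K$, $\langle a_\pm,e\rangle=\pm1$ and $h_\pm\ge0$. They are $1$-Lipschitz and weakly lower semicontinuous. Suppose that $Z=g^{-1}(0)$ is nonempty.

For (i), put $Tx=\{y\in K:\|y-x\|\ge g(x)/2\}$. If $y\in K\setminus Tx$, there is a point of $K$ at distance $g(x)$ from $y$, and any such point lies in $Tx$. Also, $F(T)=Z$ and $Tp=K$ for $p\in Z$. Therefore

$$\mathcal H(Tx,Tp)\le g(x)\le\|x-p\|.$$

Demiclosedness follows from $d(x,Tx)\ge g(x)/2$ and weak lower semicontinuity.

For (ii), put $T(s,x)=[g(x)/2,1]\times K$. This is a $\frac12$-contraction, and demiclosedness again follows from weak lower semicontinuity. Since $EP(f,C)=\{0\}\times K$, the common solutions form the set $\{0\}\times Z$.

In both cases, an evaluation of $T$ is determined by one value of $g$. It therefore suffices to defeat an algorithm that queries values $g(t_n)$ and produces estimates $o_n\in H$ of a point of $Z$.

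Start with $a_\pm=\pm e$ and $h_\pm=1$. After the algorithm has produced $t_n$ and $o_n$, let $\nu$ be the sign $-$ if $\langle o_n,e\rangle\ge0$, and the sign $+$ otherwise. Choose a unit vector $\xi_n$ orthogonal to $e,\xi_1,\dots,\xi_{n-1},t_1,\dots,t_n$, and make the replacement

$$(a_\nu,h_\nu)\ \longmapsto\ \Big(a_\nu+\tfrac{\sqrt3}2h_\nu\xi_n,\ \tfrac12h_\nu\Big).$$

It preserves $\|a_\nu\|^2+h_\nu^2=2$ and the values $g(t_1),\dots,g(t_n)$. Answer the query with $g(t_n)$.

The parameters converge, and the limiting function $g$ agrees with all the answers. In the limit, $h_\nu=0$ exactly when the sign $\nu$ was used infinitely often. Hence $Z=\{a_\nu:h_\nu=0\}$ is nonempty. If $o_n\rightharpoonup a_+$, then eventually only the sign $-$ is used, so $a_+\notin Z$. The same argument excludes $a_-$. □

Taking $T_i=T$, and in case (i) also $C=K$ and $f=0$, both examples satisfy every hypothesis on the mappings and the bifunction in [22, Assumption 3.1] except (2).

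## 4. Conclusion

Inertial terms at all length scales turn Nadler's inequality between consecutive steps into strong convergence. For multivalued nonexpansive self-mappings with bounded range in a Hilbert space, this gives an explicit method with the single-valued residual order $1/n$, without the endpoint condition or demiclosedness. The variation bound holds for every $q>2$, and no consistent rule attains $q=2$. Theorem 3.4 rules out the corresponding extension to quasi-nonexpansive mappings and to general common solution problems in infinite dimensions.

Our rate concerns the residual, not the distance to the limit, and the limit need not be the solution nearest to $u$. The bifunction must be monotone and enters through its resolvent. We do not know whether problem (10) can be treated similarly for pseudomonotone bifunctions.
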